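\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\ma}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\reals}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Tr}{\mathrm{Tr}}

\newtheorem{myprop}{Proposition}
\newtheorem{mylemma}{Lemma}
\newtheorem{myassum}{Assumption}

\begin{document}

\title{L1-norm TUCKER2 Decomposition: Conditionally Near-Optimal Approximation at High Rank and Fourth-Root ETH-Hardness at Rank 1}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
L1-norm TUCKER2 (L1-TUCKER2) decomposition seeks two rank-$d$ orthonormal bases that maximize the total L1-norm of the projections of $N$ matrices of size $D\times M$, where $M\le D$. We bound the factor within which it can be approximated in polynomial time.
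i) For every $d$, an algorithm that draws the right-hand basis at random attains the factor $4\sqrt{M/d}$.
ii) For every fixed integer ratio $M/d\ge4$, attaining $\frac12\sqrt{M/d}$ is NP-hard.
iii) Under the randomized Exponential Time Hypothesis (ETH), the factor $\sqrt{M/d}$ is optimal up to a power of $\log M$ when $d=\lfloor M^\alpha\rfloor$ for a fixed rational $\alpha\in[4/5,1)$.
iv) Under the same hypothesis, the factor $(M/d)^{1/4}/\log^4M$ cannot be attained for any fixed rational $\alpha\in[0,1)$. In particular, rank-1 L1-TUCKER2 is hard to approximate within $M^{1/4}/\log^4M$.
The hard instances are rectangular: $D$ and $N$ are polynomial in $M$ in ii), and quasi-polynomial in $M$ in iii) and iv).
\end{abstract}

\section{Introduction and Problem Statement}

TUCKER2 decomposition \cite{TUCKER} compresses a collection of matrices by projecting all of them on one left-hand and one right-hand subspace. Its usual metric is quadratic, so a few corrupted samples can dominate the result. Pang, Li, and Yuan \cite{PANG} therefore replaced that metric by the L1-norm. Markopoulos, Chachlakis, and Papalexakis \cite{MCP} solved the rank-1 case exactly, at a cost that is exponential either in the number of matrices or in the dimension of their span. They also observed that it is NP-hard. For larger data and higher ranks, one uses alternating iterations \cite{PANG,CPM}, which come with no guarantee relative to the optimum. This leaves the question of how much of the exact L1 metric an efficient algorithm can secure.

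To state the problem, let $\ma X_1,\ldots,\ma X_N\in\reals^{D\times M}$. After transposing, we may assume that $M\le D$. For $d\le M$, let $\St(D,d)$ be the set of $D\times d$ matrices with orthonormal columns. The problem is
\begin{align}
\text{L1-TUCKER2:}\qquad
\OPT=\max_{\ma U\in\St(D,d),\ \ma V\in\St(M,d)}F(\ma U,\ma V),
\qquad F(\ma U,\ma V)=\sum_{i=1}^N\|\ma U^\top\ma X_i\ma V\|_1,
\label{problem}
\end{align}
where $\|\cdot\|_1$ is the entrywise L1-norm. An algorithm \emph{attains the factor} $\gamma$ if, with probability at least $2/3$, it returns a feasible pair with $F(\ma U,\ma V)\ge\OPT/\gamma$.

For vector samples, the corresponding problem is L1-PCA, which has constant-factor algorithms for one component \cite{MT} and for any number of components \cite{NRV}. For one component, factors below $\sqrt{\pi/2}$ are NP-hard \cite{BRS}, and \eqref{problem} inherits this bound. For multilinear problems such as \eqref{problem} with $d=1$, the standard method is to guess one argument at random. It loses about the square root of the dimension of that argument \cite{KN,HLZ,HS}. The worst-case lower bounds for the related Euclidean tensor norms in \cite{HM,BBH} rest on ETH and are subpolynomial; see \cite{HT} for a recent account. A loss of the fourth root of the dimension is suggested by the conjectured average-case hardness of tensor PCA \cite{WEM}, and average-case conjectures are used to bound norm approximation in \cite{THZ}.

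In this work, we show that L1-TUCKER2 is much harder to approximate than L1-PCA, and that at high rank a random right-hand basis is essentially the best efficient choice. Propositions \ref{p:np} and \ref{p:alg} show that, for every fixed integer ratio $M/d\ge4$, the best polynomial-time factor lies between $\frac12\sqrt{M/d}$ and $4\sqrt{M/d}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Proposition \ref{p:eth} assumes randomized ETH and allows $D$ and $N$ to be quasi-polynomial in $M$. It extends the optimality of $\sqrt{M/d}$, up to logarithms, to $d=\lfloor M^\alpha\rfloor$ with $4/5\le\alpha<1$, and it gives the lower bound $(M/d)^{1/4}/\log^4M$ down to $d=1$. To our knowledge, these are the first matching bounds for \eqref{problem} with $M>1$, and the first worst-case lower bounds that are polynomial in $M$. For $\alpha<4/5$, our upper and lower bounds do not match.

The proofs rest on an embedding of label-selection problems into \eqref{problem}, which uses the L1 summation over the samples. The polynomial bounds also use several known ideas. Dinur and Manurangsi \cite{DM} obtained ETH-hardness that is polynomial in one parameter of a constraint problem by letting the alphabet be very large. Our encoding of a graph by many polynomials in parallel follows Guruswami \emph{et al.} \cite{GLRSW}. Our consistency test is the cube-versus-cube test, for which Minzer and Zheng \cite{MZ} proved soundness with optimal dependence on the field size. We need a bound on a spectral norm instead of an acceptance probability, and we derive it by adapting the transitivity argument of Raz and Safra \cite{RS}.

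Throughout, $[k]=\{1,\ldots,k\}$, logarithms are natural, and $\|\cdot\|_2$ is the Euclidean norm of a vector or the spectral norm of a matrix. An expectation over a finite set is uniform. All hard instances have integer entries, and the lower bounds hold even for estimating $\OPT$.

\section{Approximation at a Fixed Compression Ratio}

\subsection{Reformulation of label selection into L1-TUCKER2}

A \emph{dictionary} consists of a finite set $\mathcal E$ of \emph{questions}, a finite nonempty set $\mathcal L_e$ of \emph{labels} for each $e\in\mathcal E$, and a matrix $\bs\Phi_{e,g}\in\mathbb Z^{r\times M}$ for each $g\in\mathcal L_e$. A \emph{labeling} $\ma g=(g_e)$ selects one label per question. Define
\begin{align}
S(\ma V)=\EE_e\max_{g\in\mathcal L_e}\|\bs\Phi_{e,g}\ma V\|_F^2,
\qquad \val=\max_{\ma V\in\St(M,d)}S(\ma V).
\end{align}
We will use that a uniformly random unit vector $\ma o\in\reals^k$ satisfies
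\begin{align}
\EE|\ma o^\top\ma y|\ge\sqrt{2/(\pi k)}\,\|\ma y\|_2\qquad\text{for every }\ma y\in\reals^k.
\label{sphere}
\end{align}
This holds because a standard Gaussian vector is $\ma o$ times an independent length of mean at most $\sqrt k$.

\begin{mylemma}\label{l:embed}
From a dictionary and a rank $d\le M$, one can build in polynomial time an instance of \eqref{problem}, with the same $M$ and $d$, and a known scale $\kappa>0$ such that the following hold.
\begin{enumerate}
\item[(a)] $\OPT\le\kappa\sqrt{\val}$.
\item[(b)] If $\ma V\in\St(M,d)$ and a labeling $\ma g$ are such that every $\bs\Phi_{e,g_e}\ma V$ has pairwise orthogonal rows, then $\OPT\ge\frac2\pi\kappa\,(\EE_e\|\bs\Phi_{e,g_e}\ma V\|_F^2)^{1/2}$.
\item[(c)] If $d=r=1$, then $\max_{\|\ma u\|_2=1}F(\ma u,\ma v)=\kappa\sqrt{S(\ma v)}$ for every unit vector $\ma v$.
\end{enumerate}
\end{mylemma}

\begin{proof}
Let $L=\sum_e|\mathcal L_e|$, and let $T$ be the power of two in $[Lr,2Lr)$. Write $\bs\phi_{e,g,j}^\top$ for row $j$ of $\bs\Phi_{e,g}$. Give each triple $(e,g,j)$ its own row $s_{e,g,j}\in\{\pm1\}^T$ of a Hadamard matrix. There is one sample $\ma X_{e,c,t}$ for each $e\in\mathcal E$, $c\in[d]$, and $t\in[T]$. Its rows are indexed by the triples $(e',g,c')$ with $g\in\mathcal L_{e'}$ and $c'\in[d]$. For $g\in\mathcal L_e$, row $(e,g,c)$ equals
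\[
\sum_{j=1}^r s_{e,g,j}(t)\,\bs\phi_{e,g,j}^\top,
\]
and all other rows are zero. We append zero rows if needed to ensure $D\ge M$. Put $\kappa=d^2T\sqrt{|\mathcal E|}$.

For (a), fix feasible $\ma U$ and $\ma V$, and let $\ma u_{e,g,c}^\top$ denote the rows of $\ma U$. Put $w_{e,c}^2=\sum_g\|\ma u_{e,g,c}\|_2^2$ and $m_e=\max_g\|\bs\Phi_{e,g}\ma V\|_F$. The sign vectors are orthogonal, so
\[
\sum_t\|\ma U^\top\ma X_{e,c,t}\ma V\|_F^2
=T\sum_g\|\ma u_{e,g,c}\|_2^2\,\|\bs\Phi_{e,g}\ma V\|_F^2\le Tw_{e,c}^2m_e^2.
\]
The L1-norm of a $d\times d$ matrix is at most $d$ times its Frobenius norm. Also, $\sum_{e,c}w_{e,c}^2\le d$ and $\sum_{e,c}m_e^2=d|\mathcal E|S(\ma V)$. Cauchy--Schwarz, first over $t$ and then over $(e,c)$, gives
\begin{align}
F(\ma U,\ma V)\le dT\sum_{e,c}w_{e,c}m_e\le\kappa\sqrt{S(\ma V)}.
\label{upper}
\end{align}

For (b), put instead $m_e=\|\bs\Phi_{e,g_e}\ma V\|_F$. We may assume that the vector $\ma m=(m_e)$ is nonzero. Let column $c$ of $\ma U$ have the entry $m_e/\|\ma m\|_2$ in row $(e,g_e,c)$ for every $e$, and zeros elsewhere. Then $\ma U\in\St(D,d)$. By the orthogonality hypothesis, $\ma U^\top\ma X_{e,c,t}\ma V$ has rank at most one and Frobenius norm $m_e^2/\|\ma m\|_2$. Multiply $\ma U$ and $\ma V$ on the right by independent uniformly random orthogonal matrices. By \eqref{sphere}, applied on each side, the expected L1-norm of this term becomes at least $\frac2\pi d\,m_e^2/\|\ma m\|_2$. The sum over $(e,c,t)$ is $\frac2\pi d^2T\|\ma m\|_2$, which proves (b).

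For (c), use the same $\ma U$, with a labeling that attains $S(\ma v)$ and with no rotation. It meets \eqref{upper} with equality.
\end{proof}

\subsection{Connection to Label Cover and hardness}

By a \emph{game} we mean the following data. There are a finite set $\mathcal Z$ of points and a finite alphabet $\Sigma$. Each question $e$ \emph{sees} a subset $\mathcal Z_e\subseteq\mathcal Z$, and each point is seen by the same fraction $p>0$ of the questions. The labels of $e$ are certain maps $g:\mathcal Z_e\to\Sigma$. The game is \emph{satisfiable} if some map $f:\mathcal Z\to\Sigma$ restricts to a label of every question. The \emph{collision probability} of a labeling is
\[
\col(\ma g)=\Pr[g_e(z)=g_{e'}(z)],
\]
where $z$ is a uniform point and $e,e'$ are independent uniform questions that see $z$.

Fix an integer $R$. A \emph{probe} is a pair $\omega=(z,\eta)$ of a point $z$ and a map $\eta:\Sigma\to[R]$. A labeling induces the probability distribution
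\[
\mu_\omega(y)=\Pr_e[\eta(g_e(z))=y\mid z\in\mathcal Z_e],\qquad y\in[R].
\]
Given probes $\omega_j=(z_j,\eta_j)$, $j\in[d]$, and $M\ge Rd$, we define the \emph{hashed dictionary} as follows. Index $Rd$ of the $M$ coordinates by $[d]\times[R]$. Row $j$ of $\bs\Phi_{e,g}\in\mathbb Z^{d\times M}$ is the coordinate vector of $(j,\eta_j(g(z_j)))$ if $e$ sees $z_j$, and is zero otherwise.

\begin{mylemma}\label{l:hash}
Apply Lemma \ref{l:embed} to a hashed dictionary.
\begin{enumerate}
\item[(a)] If the game is satisfiable, then $\OPT\ge\frac2\pi\kappa\sqrt{pd}$.
\item[(b)] There are a labeling and numbers $x_{j,y}\in[0,1]$ with $\sum_{j,y}x_{j,y}\le d$ such that $\val=p\sum_{j,y}x_{j,y}\mu_{\omega_j}(y)$.
\item[(c)] For every labeling, a uniformly random probe satisfies $\EE_\omega\sum_y(\mu_\omega(y)-1/R)^2\le\col(\ma g)$.
\end{enumerate}
\end{mylemma}

\begin{proof}
For (a), label by the restrictions of $f$, and let column $j$ of $\ma V$ be the coordinate vector of $(j,\eta_j(f(z_j)))$. Row $j$ of $\bs\Phi_{e,g_e}\ma V$ is then the $j$th coordinate vector if $e$ sees $z_j$, and zero otherwise. So Lemma \ref{l:embed}(b) applies with $\EE_e\|\bs\Phi_{e,g_e}\ma V\|_F^2=pd$.

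For (b), take $\ma V$ and a labeling that attain $\val$, and let $x_{j,y}$ be the squared norm of row $(j,y)$ of $\ma V$.

For (c), two distinct symbols have the same image under $\eta$ with probability $1/R$. Hence $\EE_\omega\sum_y\mu_\omega(y)^2=\col(\ma g)+(1-\col(\ma g))/R$. Subtracting $1/R$ gives the claim.
\end{proof}

We use the hardness of Label Cover \cite{ALMSS,RAZ,FEIGE} in the following form. For every $\epsilon>0$ there are fixed alphabets $\Sigma'$ and $\Sigma$ for which this task is NP-hard. The input is a biregular bipartite graph on $\mathcal E\cup\mathcal Z$, with a map $\pi_{e,z}:\Sigma'\to\Sigma$ on each edge. An assignment of symbols to the vertices satisfies an edge if $\pi_{e,z}$ sends the symbol of $e$ to that of $z$. One must distinguish inputs in which all edges can be satisfied from inputs in which no assignment satisfies more than a fraction $\epsilon$ of them.

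\begin{myprop}\label{p:np}
For every fixed integer $R\ge4$, it is NP-hard to approximate L1-TUCKER2 within the factor $\frac12\sqrt R$ on instances with $M=Rd$.
\end{myprop}

\begin{proof}
Take $\epsilon=1/(2R)^2$. View a Label Cover input as a game in which $e$ sees its neighbors and has the labels $z\mapsto\pi_{e,z}(a)$, $a\in\Sigma'$. Use every probe once, so that $d=|\mathcal Z|R^{|\Sigma|}$, and take $M=Rd$. The construction has polynomial size.

If all edges can be satisfied, then $\OPT\ge\frac2\pi\kappa\sqrt{pd}$. In the other case, every labeling has $\col(\ma g)\le\epsilon$. Indeed, giving each point the answer of a random neighbor satisfies an expected fraction $\col(\ma g)$ of the edges. Lemma \ref{l:hash} and Cauchy--Schwarz then give
\[
\frac{\val}{p}\le\frac dR+\Big(\sum_{j,y}x_{j,y}^2\Big)^{1/2}\Big(\sum_{j,y}\big(\mu_{\omega_j}(y)-\tfrac1R\big)^2\Big)^{1/2}
\le\frac dR+d\sqrt\epsilon=\frac{3d}{2R}.
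\]
Thus $\OPT\le\kappa\sqrt{3pd/(2R)}$. The ratio of the two bounds is $\frac2\pi\sqrt{2R/3}>0.51\sqrt R$.
\end{proof}

\subsection{Approximate Algorithm: Random right-hand basis}

We now match Proposition \ref{p:np} up to a constant. The algorithm combines random guessing \cite{KN,HLZ} with a Gaussian rounding of the concave program
\begin{align}
G^*=\max_{\ma 0\preceq\ma W\preceq\ma I_D,\ \Tr(\ma W)=d}G(\ma W),
\qquad G(\ma W)=\sum_{i=1}^N\sqrt{\Tr(\ma X_i^\top\ma W\ma X_i)},
\label{sdp}
\end{align}
which can be written as a semidefinite program. It ends with one step of the usual L1-PCA iteration \cite{NIE}; see Fig.~\ref{fig:alg}.\footnote{As usual, sampling, square roots, and SVDs are carried out to polynomially many bits. The slack in the constant $4$ absorbs the errors.}

\begin{figure}[t]
\small
\hrule\vspace{1mm}
\textbf{Algorithm 1: Random right-hand basis}
\vspace{1mm}\hrule\vspace{2mm}
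\textbf{Input:} $\{\ma X_i\}_{i=1}^N$ and $d\le M\le D$\\
\begin{tabular}{rl}
1: & Find a feasible $\ma W$ in \eqref{sdp} with $G(\ma W)\ge0.9\,G^*$\\
2: & Repeat $400M$ times\\
3: & \quad Draw $\ma V$ uniformly from $\St(M,d)$ and a standard Gaussian $\ma Z\in\reals^{D\times d}$\\
4: & \quad $\ma Y\leftarrow\ma W^{1/2}\ma Z$,\quad $\ma C\leftarrow\sum_i\ma X_i\ma V\,\mathrm{sgn}(\ma Y^\top\ma X_i\ma V)^\top$\\
5: & \quad $\ma U\leftarrow\ma Q_1\ma Q_2^\top$, where $\ma C=\ma Q_1\bs\Sigma\ma Q_2^\top$ is a thin SVD
\end{tabular}\\
\textbf{Output:} the pair $(\ma U,\ma V)$ with the largest $F(\ma U,\ma V)$
\vspace{1.5mm}\hrule
\caption{Approximation of rank-$d$ L1-TUCKER2 within the factor $4\sqrt{M/d}$.}
\label{fig:alg}
\end{figure}

We need the Chevet--Gordon inequality \cite{GORDON}. Let $|\cdot|_*$ be a seminorm on $\reals^k$ with $|\ma w|_*\le b\|\ma w\|_2$. If $\ma Z\in\reals^{k\times m}$ and $\ma z\in\reals^k$ have independent standard Gaussian entries, then
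\begin{align}
\EE\max_{\|\ma v\|_2=1}|\ma Z\ma v|_*\le\EE|\ma z|_*+b\sqrt m.
\label{chevet}
\end{align}

\begin{myprop}\label{p:alg}
For every $d\le M\le D$, Algorithm 1 attains the factor $4\sqrt{M/d}$ in polynomial time.
\end{myprop}

\begin{proof}
Assume $\OPT>0$. Feasible pairs satisfy $\|\ma U^\top\ma X_i\ma V\|_1\le d\|\ma U^\top\ma X_i\|_F$, so $\OPT\le dG^*$. Therefore
\[
a:=\frac{d^{3/2}G(\ma W)}{\pi\sqrt M}\ge\frac{0.9}\pi\sqrt{\frac dM}\,\OPT.
\]

Consider one repetition. A nonzero matrix $\ma H$ with singular values $s_j$ satisfies $\EE\|\ma H\ma z\|_2\ge\sqrt{2/\pi}\|\ma H\|_F$, because $(\sum_js_j^2z_j^2)^{1/2}\ge\sum_js_j^2|z_j|/\|\ma H\|_F$. Apply this and \eqref{sphere} to each of the $d^2$ entries of $\ma Y^\top\ma X_i\ma V$. We obtain
\[
\EE F(\ma Y,\ma V)\ge\frac{2d^2G(\ma W)}{\pi\sqrt M}=2a\sqrt d.
\]
Moreover, $\EE\|\ma Y\|_2\le2\sqrt d$ by \eqref{chevet}, and $\EE\|\ma Y\|_2^2\le\EE\|\ma Y\|_F^2=d^2$.

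The matrix $\ma U$ in step 5 maximizes $\Tr(\ma U^\top\ma C)$ over all matrices of spectral norm at most one. Hence
\[
\OPT\ge F(\ma U,\ma V)\ge\Tr(\ma U^\top\ma C)\ge\frac{\Tr(\ma Y^\top\ma C)}{\|\ma Y\|_2}=\frac{F(\ma Y,\ma V)}{\|\ma Y\|_2}.
\]
Let $p_0$ be the probability that $F(\ma U,\ma V)\ge0.9a$. Splitting according to this event and using Cauchy--Schwarz gives
\[
2a\sqrt d\le\EE\big[F(\ma U,\ma V)\|\ma Y\|_2\big]\le1.8a\sqrt d+\OPT\cdot d\sqrt{p_0}.
\]
Thus $p_0\ge(0.18/\pi)^2/M>1/(305M)$, and one of the $400M$ repetitions succeeds with probability above $2/3$. Finally, $0.81/\pi>1/4$.
\end{proof}

\section{Hardness Polynomial in $M$}

In Proposition \ref{p:np}, the ratio $M/d$ stays constant. To reach small ranks, we need a game whose soundness is nearly optimal for its number of questions. We rely on the following assumption.

\begin{myassum}[Randomized ETH]\label{a:eth}
There is $c>0$ such that no bounded-error randomized algorithm decides $n$-variable 3SAT in time $O(2^{cn})$.
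\end{myassum}

By the sparsification lemma \cite{IPZ} and the linear-size reductions in \cite{GJS}, it follows that no such algorithm decides 3-colorability of $n$-vertex graphs of maximum degree four in time $2^{o(n)}$.

\subsection{Reformulation of graph coloring into hyperplane labeling}

Let $\Gamma$ be such a graph. Let $h$ be a power of two, and let $q\ge128h$ be a power of four. Write $\FF$ for the field with $q$ elements, and fix an additive subgroup $H\subset\FF$ of size $h$. The field contains three cube roots of unity, which will be the colors. Let $\tau$ be the companion matrix over $\FF_2$ of the irreducible polynomial $x^4+x+1$. Then $\tau$ maps $H^4$ into itself, $\tau-I$ is invertible, and $\tau$ has four distinct eigenvalues in the algebraic closure. For $t\in H^4$, put $\sigma_t(z)=\tau z+t$.

We first place the vertices of $\Gamma$ at \emph{positions} in $H^4$, one at a time. Put $\ell_0=\lceil2n/h^4\rceil$ and $b=\lceil32\ell_0/h^4\rceil$. Call a position full if it holds $\ell_0$ vertices. Call a pair of positions, equal or distinct, saturated if at least $b$ edges already join them. Fewer than $h^4/2$ positions are full, and each position lies in at most $4\ell_0/b\le h^4/8$ saturated pairs. So the next vertex can be put at a position that is not full and forms no saturated pair with the position of any placed neighbor. In the end, at most $b+3$ edges join any pair of positions.

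Give the vertices at each position distinct \emph{lanes} $l\in[\ell_0]$, and orient the edges arbitrarily. Number the edges from position $i$ to position $i'$ by distinct $k\in[b+3]$, and give edge number $k$ the \emph{slot} $s=(i'-\tau i,k)\in H^4\times[b+3]$. At most one edge leaves a given position in a given slot. Let $\chi_{s,l}$ be the polynomial on $\FF^4$, of degree below $h$ in each variable, whose value at $i\in H^4$ is $1$ if an edge leaves $i$ in slot $s$ and its tail has lane $l$, and is $0$ otherwise. Define $\chi'_{s,l}$ in the same way with the head in place of the tail.

For unknown polynomials $f_1,\ldots,f_{\ell_0}$ and a slot $s=(t,k)$, put
\[
x_s(z)=\sum_l\chi_{s,l}(z)f_l(z),\qquad y_s(z)=\sum_l\chi'_{s,l}(z)f_l(\sigma_t(z)).
\]
Let $Z(x)=\prod_{a\in H}(x-a)$. With further unknown polynomials $f'_{l,j}$ and $f''_{s,j}$, consider, for all lanes $l$ and slots $s$, the equations
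\begin{align}
f_l(z)^3-1=\sum_{j=1}^4Z(z_j)f'_{l,j}(z),\qquad
x_s(z)^2+x_s(z)y_s(z)+y_s(z)^2=\sum_{j=1}^4Z(z_j)f''_{s,j}(z).
\label{ident}
\end{align}
Collect all unknowns in one map $f:\FF^4\to\FF^\ell$, where $\ell=O(n/h^4+h^4)$. Each equation has the form $\Psi(z,f(z),f(\sigma_t(z)))=0$, with $t=0$ for the first kind. Here $\Psi$ has degree at most $8h$ in $z$ and at most three in its other arguments.

If \eqref{ident} holds on $H^4$, then the values of the $f_l$ color $\Gamma$ properly. Indeed, the right-hand sides vanish there, and two cube roots of unity satisfy $x^2+xy+y^2=0$ exactly when they differ.

Conversely, suppose that $\Gamma$ has a proper coloring. Interpolate it, with the value $1$ at unused places, by polynomials $f_l$ of degree below $h$ in each variable. The left-hand sides of \eqref{ident} then have total degree at most
\[
\delta:=16h.
\]
They vanish on $H^4$, since $x_s=y_s=0$ wherever no edge leaves in slot $s$. Divide them by $Z(z_1),\ldots,Z(z_4)$. The remainders have degree below $h$ in each variable and vanish on $H^4$, so they are zero. Thus \eqref{ident} holds on all of $\FF^4$ for some $f$ of total degree at most $\delta$.

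The \emph{hyperplane game} has the points $\FF^4$ and the alphabet $\FF^\ell$. Its questions are the affine hyperplanes $P\subset\FF^4$, and $P$ sees its own points. There are $J=q^3+q^2+q+1\le2q^3$ parallel classes and $K=qJ$ hyperplanes, and $p=1/q$. A label of $P$ is a polynomial map $g:P\to\FF^\ell$ of total degree at most $\delta$ that satisfies each equation $\Psi(z,g(z),g(\sigma_t(z)))=0$ at every $z$ for which both $z$ and $\sigma_t(z)$ lie in $P$. A candidate label has $\ell\binom{\delta+3}3=O(n/h+h^7)$ coefficients, and all candidates can be tested exhaustively. We have shown the following.

\begin{mylemma}\label{l:game}
For an integer $\lambda=\Theta((n/h+h^7)\log q)$, the hyperplane game has at most $\exp(\lambda)$ labels in total, satisfies $q^{4+\ell}\le\exp(\lambda)$, and can be written down in time $\exp(O(\lambda))$. If $\Gamma$ is 3-colorable, the game is satisfiable. \hfill$\square$
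\end{mylemma}

If some hyperplane has no label, then $\Gamma$ is not 3-colorable and our reductions stop with that answer. We assume from now on that this does not occur.

\subsection{Spectral soundness of the hyperplane game}

The \emph{agreement matrix} $\ma A\in\reals^{K\times K}$ of a labeling has the entries
\[
A_{P,P'}=|\{z\in P\cap P':\ g_P(z)=g_{P'}(z)\}|.
\]

\begin{mylemma}\label{l:spectral}
If $\Gamma$ is not 3-colorable, then every labeling satisfies $\|\ma A\|_2\le BqK$ and $\col(\ma g)\le B/q$. Here $B=Ch\log q$ for an absolute constant $C\ge1$.
\end{mylemma}

\begin{proof}
Write $P\sim P'$, and call the two hyperplanes neighbors, if $g_P=g_{P'}$ on all of $P\cap P'$. This includes equal and disjoint hyperplanes. A clique is a set of pairwise neighbors. We use two standard facts about a nonzero polynomial of degree at most $k<q$ on an affine space: it vanishes on at most a fraction $k/q$ of the points, and on at most $k$ hyperplanes of that space.

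\emph{Step 1: Two non-neighbors have at most $\Delta=64hq^2$ common neighbors.}
If $P\not\sim P'$, then $P\cap P'$ is a plane on which some component $u$ of $g_P-g_{P'}$ is nonzero. In particular,
\begin{align}
A_{P,P'}\le\delta q\qquad\text{whenever }P\not\sim P'.
\label{nonadj}
\end{align}
If $Q$ is a common neighbor, then $u$ vanishes on $Q\cap P\cap P'$. So $Q$ either misses the plane or contains one of at most $\delta$ lines. There are $q^2-1$ hyperplanes that miss a plane, and $q^2+q+1$ that contain a line. The total is at most $(\delta+1)(q^2+q+1)\le\Delta$.

\emph{Step 2: Every clique $\mathcal C$ has at most $250hq^3$ members.}
We may assume that $|\mathcal C|>2\delta J+q$. Then two parallel classes each contain at least $2\delta+1$ members. Choose linear coordinates $\zeta_1,\ldots,\zeta_4$ in which these classes are given by constant $\zeta_1$ and by constant $\zeta_2$. Interpolate in $\zeta_1$ the labels of $\delta+1$ members of the first class. This gives a map $f:\FF^4\to\FF^\ell$ of degree at most $\delta$ in $\zeta_1$ and total degree at most $2\delta$.

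On a member $Q$ of the second class, $f-g_Q$ has degree at most $\delta$ in $\zeta_1$ and vanishes for $\delta+1$ values of $\zeta_1$. So it is zero. On any other member $Q$, the difference $f-g_Q$ then vanishes on $2\delta+1$ parallel planes, so it is zero too. Hence $f$ extends the label of every member of $\mathcal C$.

Since $\Gamma$ is not 3-colorable, some equation in \eqref{ident} fails for $f$. That is, some $u(z)=\Psi(z,f(z),f(\sigma_t(z)))$ is a nonzero polynomial, of degree at most $8h+6\delta=104h<q$. Write a member of $\mathcal C$, in the original coordinates, as $P=\{z:a^\top z=c\}$. By the definition of a label, $u$ vanishes on
\[
\{z\in P:\ \sigma_t(z)\in P\}=P\cap Y_a,\qquad Y_a=\{z:\ a^\top((\tau-I)z+t)=0\}.
\]
As $\tau-I$ is invertible, $Y_a$ is a hyperplane, and different parallel classes give different hyperplanes $Y_a$. Call the class of $a$ exceptional if $u$ vanishes on $Y_a$ or if $a$ is an eigenvector of $\tau^\top$. There are at most $104h+4$ exceptional classes. In any other class, the sets $P\cap Y_a$ are distinct parallel planes in $Y_a$, and $u$ vanishes on at most $104h$ of them. Therefore $|\mathcal C|\le104hJ+(104h+4)q\le250hq^3$.

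\emph{Step 3: For any sets $\mathcal S,\mathcal T$ of hyperplanes, at most $\Lambda\sqrt{|\mathcal S||\mathcal T|}$ pairs in $\mathcal S\times\mathcal T$ are neighbors, where $\Lambda=1000hq^3$.}
Suppose otherwise, with $|\mathcal S|\le|\mathcal T|$. For $P\in\mathcal S$, let $\mathcal N_P$ be its set of neighbors in $\mathcal T$, and put $n_P=|\mathcal N_P|$. By Cauchy--Schwarz, $\sum_Pn_P^2>\Lambda^2|\mathcal T|$. The terms with $n_P>\Lambda/2$ therefore sum to more than $\frac34\Lambda^2|\mathcal T|$. By Step 1, the number of triples $(P,Q,Q')$ with $Q,Q'\in\mathcal N_P$ and $Q\not\sim Q'$ is at most
\[
\Delta|\mathcal T|^2\le\Delta K|\mathcal T|\le\tfrac18\Lambda^2|\mathcal T|.
\]
So for some $P$ with $n_P>\Lambda/2$, at most one sixth of the ordered pairs in $\mathcal N_P$ are non-neighbors. At least half of the members of $\mathcal N_P$ then have at most $n_P/3$ non-neighbors in $\mathcal N_P$. Any two of these have at least $n_P/3>\Delta$ common neighbors, so they are neighbors by Step 1. They form a clique with more than $\Lambda/4$ members, contrary to Step 2.

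\emph{Step 4: The spectral norm.}
Let $\ma N$ be the $0/1$ matrix of the relation $\sim$, and let $\ma x\ge\ma0$ be a unit vector with $\ma x^\top\ma N\ma x=\|\ma N\|_2$. Order its entries as $x_1\ge\cdots\ge x_K$, and put $x_{K+1}=0$. Write $\ma x=\sum_k(x_k-x_{k+1})\ma 1_{[k]}$ and apply Step 3 to every pair of initial segments. This gives
\[
\|\ma N\|_2\le\Lambda\Big(\sum_k(x_k-x_{k+1})\sqrt k\Big)^2
=\Lambda\Big(\sum_kx_k\big(\sqrt k-\sqrt{k-1}\big)\Big)^2\le\Lambda\sum_{k=1}^K\frac1k.
\]
By \eqref{nonadj}, the nonnegative matrix $\ma A$ is entrywise at most $q^3\ma I+q^2\ma N+\delta q\ma1\ma1^\top$. Hence
\[
\|\ma A\|_2\le q^3+q^2\Lambda(1+\log K)+\delta qK\le BqK.
\]
Finally, each of the $q^4$ points lies on $K/q$ hyperplanes, so $\col(\ma g)=\ma1^\top\ma A\ma1/(q^2K^2)\le B/q$.
\end{proof}

\subsection{Reduction 1: Random projection, for every rank}

We say that a randomized reduction has \emph{gap} $\gamma$ if it outputs an instance of \eqref{problem} and a number $\vartheta>0$ with the following property. With probability at least $0.99$, we have $\OPT\ge\gamma\vartheta$ if $\Gamma$ is 3-colorable, and $\OPT\le\vartheta$ if it is not.

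\begin{mylemma}\label{l:proj}
For any $M$ and $d$ with $M\ge dq^2\lambda$, there is a reduction to instances with these $M$ and $d$ that runs in time $M^{O(1)}\exp(O(\lambda))$ and has gap $\Omega(\sqrt{q/B})$.
\end{mylemma}

\begin{proof}
For a label $g$ of $P$, let $\bs\psi_{P,g}\in\{0,1\}^{\FF^4\times\FF^\ell}$ be the indicator of $\{(z,g(z)):z\in P\}$. Put $m=q^2\lambda$, and draw an $m\times q^{4+\ell}$ matrix $\bs\Pi$ of independent uniform signs. Select $d$ disjoint blocks of $m$ coordinates in $\reals^M$. Our dictionary has the questions $(P,c)$ with $c\in[d]$, and $(P,c)$ has the labels of $P$. The matrix of a label $g$ has a single row, which equals $(\bs\Pi\bs\psi_{P,g})^\top$ on block $c$ and is zero elsewhere. We output the instance of Lemma \ref{l:embed}.

Suppose that $\Gamma$ is 3-colorable. Let $f$ satisfy the game, and let $\bs\psi$ be the indicator of its graph. Then $\|\bs\psi\|_2^2=q^4$ and $\EE_P\bs\psi_{P,f|_P}=\bs\psi/q$. The variable $\|\bs\Pi\bs\psi\|_2^2/q^4$ has mean $m$ and variance at most $2m$, so it is at least $m/2$ with probability at least $1-8/m>0.99$. In that event, the unit vector $\ma v=\bs\Pi\bs\psi/\|\bs\Pi\bs\psi\|_2$ satisfies
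\[
\EE_P(\ma v^\top\bs\Pi\bs\psi_{P,f|_P})^2\ge(\ma v^\top\bs\Pi\bs\psi/q)^2\ge mq^2/2.
\]
Let column $c$ of $\ma V$ be $\ma v$ placed on block $c$. Lemma \ref{l:embed}(b) gives $\OPT\ge\frac2\pi\kappa\sqrt{mq^2/2}$.

Now suppose that $\Gamma$ is not 3-colorable. Define
\[
|\ma w|_*=\Big(\EE_P\max_g(\bs\psi_{P,g}^\top\ma w)^2\Big)^{1/2},
\qquad \xi=\max_{\|\ma v\|_2=1}|\bs\Pi^\top\ma v|_*.
\]
For any labeling, $\ma A$ is the Gram matrix of the vectors $\bs\psi_{P,g_P}$. So Lemma \ref{l:spectral} gives $|\ma w|_*^2\le Bq\|\ma w\|_2^2$.

Next, let $\ma z$ be standard Gaussian. For any $k$ standard Gaussian variables $z'_i$, independent or not, Jensen's inequality gives $\exp(\frac14\EE\max_i z_i'^2)\le\sqrt2\,k$. Each $\bs\psi_{P,g}^\top\ma z$ has variance $q^3$, so
\[
\EE|\ma z|_*^2\le q^3(4\lambda+2)\le6qm.
\]
The conditional mean of a standard Gaussian matrix, given that its sign pattern is $\bs\Pi$, equals $\sqrt{2/\pi}\,\bs\Pi$. By convexity and \eqref{chevet},
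\[
\EE\xi\le\sqrt{\pi/2}\,\big(\sqrt{6qm}+\sqrt{Bqm}\big).
\]
Markov's inequality gives $\xi=O(\sqrt{Bqm})$ with probability at least $0.99$.

Finally, let $\ma V_c\in\reals^{m\times d}$ be block $c$ of any $\ma V\in\St(M,d)$. Bounding each column separately gives $S(\ma V)\le\frac1d\sum_c\xi^2\|\ma V_c\|_F^2\le\xi^2$. So $\OPT=O(\kappa\sqrt{Bqm})$ by Lemma \ref{l:embed}(a), and the gap is $\Omega(\sqrt{q/B})$.
\end{proof}

\subsection{Reduction 2: Random probes, for high rank}

The proof of Proposition \ref{p:np} uses all probes, which makes $d$ too large here. We show that $R^4$ random probes suffice. There are too many labelings for a union bound, so we replace a labeling by a small sample of its labels, as in the analysis of dense constraint problems \cite{AFKK}. We do so separately at each scale of $\mu_\omega$.

\begin{mylemma}\label{l:probe}
Let $R=\sqrt q$, $d\ge R^4$, and $M\ge Rd$, and put $B'=B+\lambda\log(dR)$. There is a reduction to instances with these $M$ and $d$ that runs in time $M^{O(1)}\exp(O(\lambda))$ and has gap $\Omega(R^{1/2}/B'^{1/4})$.
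\end{mylemma}

\begin{proof}
Use the hashed dictionary of the hyperplane game with independent uniform probes $\omega_1,\ldots,\omega_d$. If $\Gamma$ is 3-colorable, then $\OPT\ge\frac2\pi\kappa\sqrt{pd}$ by Lemma \ref{l:hash}(a). Suppose that it is not. For a labeling, let $\nu_\theta$ be the number of pairs $(j,y)$ with $\mu_{\omega_j}(y)\ge\theta$. We claim that, with probability at least $0.99$,
\begin{align}
\nu_\theta=O\Big(\frac{dB'}{R^2\theta^2}\Big)\qquad\text{for all labelings and all }\theta\in[8/R,1].
\label{levels}
\end{align}
Since $R$ is a power of two and $\nu_\theta$ is monotone, it suffices to treat powers of two $\theta$.

Put $k=\lceil12q\log(4dR)/\theta\rceil$. For a list $\mathcal Q=((P_i,g_i))_{i\in[k]}$ of labeled hyperplanes and a probe $\omega=(z,\eta)$, define
\[
\hat\mu_\omega(y)=\frac qk\,\big|\{i:\ z\in P_i,\ \eta(g_i(z))=y\}\big|,\qquad
w_{\mathcal Q}(\omega)=\min\Big\{\frac1\theta,\ \big|\{y:\hat\mu_\omega(y)\ge\theta/2\}\big|\Big\}.
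\]
The variable $X=\theta w_{\mathcal Q}(\omega)$ lies in $[0,1]$, so $\EE\exp(X)\le\exp(2\EE X)$. By the exponential Markov inequality, the bound
\begin{align}
\sum_{j=1}^dw_{\mathcal Q}(\omega_j)\le2d\,\EE_\omega w_{\mathcal Q}(\omega)+\frac{2\lambda k}\theta
\label{lists}
\end{align}
fails with probability at most $\exp(-2\lambda k)$. There are at most $\exp(\lambda k)$ lists and at most $R$ values of $\theta$, and $k\ge q$. So with probability at least $0.99$, \eqref{lists} holds for all of them. Fix such probes.

Now take any labeling. Form $\mathcal Q$ from $k$ independent uniform hyperplanes with their labels. For fixed $(\omega,y)$, the variable $k\hat\mu_\omega(y)/q$ is binomial with mean $k\mu_\omega(y)/q$. The Chernoff bounds give
\begin{align*}
\Pr_{\mathcal Q}[\hat\mu_\omega(y)<\theta/2]&\le\exp(-k\theta/(8q))\le1/(4dR)&&\text{if }\mu_\omega(y)\ge\theta,\\
\Pr_{\mathcal Q}[\hat\mu_\omega(y)\ge\theta/2]&\le\exp(-k\theta/(12q))\le1/(4dR)&&\text{if }\mu_\omega(y)\le\theta/4.
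\end{align*}
Each probe has at most $1/\theta$ values $y$ with $\mu_\omega(y)\ge\theta$. So by the first bound, $\nu_\theta\le\sum_jw_{\mathcal Q}(\omega_j)$ with probability at least $3/4$.

If $\mu_\omega(y)>\theta/4$, then $\mu_\omega(y)-1/R>\theta/8$. By Lemmas \ref{l:hash}(c) and \ref{l:spectral}, a random probe has on average at most $64B/(R^2\theta^2)$ such values $y$. The second bound and Markov's inequality show that, with probability at least $1/2$,
\[
\EE_\omega w_{\mathcal Q}(\omega)\le\frac{128B}{R^2\theta^2}+\frac1{2d}.
\]
Some list has both properties. For this list, \eqref{lists} yields $\nu_\theta\le256dB/(R^2\theta^2)+1+2\lambda k/\theta$. As $q=R^2\le d/R^2$, this proves \eqref{levels}.

Put $\theta_0=8\sqrt{B'}/R$. By Lemma \ref{l:hash}(b) and \eqref{levels},
\[
\frac{\val}p\le\int_0^1\min\{d,\nu_\theta\}\,\mathrm d\theta
\le d\cdot\theta_0+O\Big(\frac{dB'}{R^2\theta_0}\Big)=O\Big(\frac{d\sqrt{B'}}R\Big).
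\]
Lemma \ref{l:embed}(a) now gives the stated gap.
\end{proof}

\subsection{Hardness of approximation}

\begin{myprop}\label{p:eth}
Let Assumption \ref{a:eth} hold, and fix a rational $\alpha\in[0,1)$. Consider L1-TUCKER2 instances with $d=\lfloor M^\alpha\rfloor$ and $D,N\le\exp(\log^9M)$. No randomized polynomial-time algorithm attains, for all sufficiently large $M$,
\begin{enumerate}
\item[(a)] the factor $(M/d)^{1/4}/\log^4M$;
\item[(b)] the factor $(M/d)^{1/2}/\log^4M$, if $\alpha\ge4/5$.
\end{enumerate}
\end{myprop}

\begin{proof}
Take $h=\Theta(n^{1/8})$ and $q=4^{\lceil n^{1/9}\rceil}$. For large $n$, we have $q\ge128h$, $\lambda=\Theta(n^{71/72})$, and $B=\Theta(n^{17/72})$. Put $m=q^2\lambda$ in case (a) and $m=\sqrt q$ in case (b). Set $M=\lceil m^{1/(1-\alpha)}\rceil$ and $d=\lfloor M^\alpha\rfloor$. Then
\[
m\le M/d\le4m,\qquad\log M=\Theta(n^{1/9}).
\]

In case (a), Lemma \ref{l:proj} applies. Its gap is $\Omega((M/d)^{1/4}/(\lambda^{1/4}B^{1/2}))$, and $\lambda^{1/4}B^{1/2}=O(n^{105/288})=o(\log^4M)$.

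In case (b), $M^\alpha\ge m^{\alpha/(1-\alpha)}\ge m^4$, so Lemma \ref{l:probe} applies with $R=m$. Its gap is $\Omega((M/d)^{1/2}/B'^{1/4})$, and $B'^{1/4}=O(n^{79/288})=o(\log^4M)$.

In both cases, the time of the reduction, and hence $D$ and $N$, are at most $\exp(O(n^{71/72}))$. This is below $\exp(\log^9M)$ for large $n$. The gap exceeds the stated factor by an unbounded ratio. Running an algorithm that attains this factor, and comparing its metric with $\vartheta$, would therefore decide 3-colorability with bounded error in time $2^{o(n)}$.
\end{proof}

At rank 1, the same reduction also limits slower algorithms and extends to samples of higher order.

\begin{myprop}\label{p:more}
Let Assumption \ref{a:eth} hold. In each of the following settings, no randomized algorithm attains the stated factor for all sufficiently large $M$.
\begin{enumerate}
\item[(a)] The problem is rank-1 L1-TUCKER2, the running time is $2^{M^\beta}$ times a polynomial in the input size for a fixed rational $\beta\in(0,1)$, and the factor is $M^{(1-\beta)/4}/\log^2M$.
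\item[(b)] The samples are tensors $\mathcal X_i$ of size $D\times M\times\cdots\times M$ and fixed order $k+1$, the metric is $\sum_i|\langle\mathcal X_i,\ma u\otimes\ma v_1\otimes\cdots\otimes\ma v_k\rangle|$ over unit vectors, the running time is polynomial, and the factor is $(M^{1/4}/\log^4M)^k$.
\end{enumerate}
\end{myprop}

\begin{proof}
For (a), take $h=\Theta(\log^2n)$ and $M=\lfloor(n/\log n)^{1/\beta}\rfloor$. For every admissible $q\le M$, we have $\lambda=O(n/\log n)=O(M^\beta)$. So we can choose $q=\Theta(M^{(1-\beta)/2})$ with $q^2\lambda\le M$. Then $B=O(\log^3M)$, and Lemma \ref{l:proj} with $d=1$ has gap $\Omega(M^{(1-\beta)/4}/\log^{3/2}M)$. The reduction and the algorithm together take time $2^{O(n/\log n)}$.

For (b), start from the dictionary used for Proposition \ref{p:eth}(a) with $\alpha=0$. Form a new dictionary whose questions and labels are $k$-tuples and whose rows are the corresponding Kronecker products. Its score at $\ma v_1\otimes\cdots\otimes\ma v_k$ is $\prod_jS(\ma v_j)$. Apply Lemma \ref{l:embed} and view each sample as a tensor. By Lemma \ref{l:embed}(c), the optimum is $\kappa\cdot\val^{k/2}$. The gap is thus raised to the power $k$, while the size remains $2^{o(n)}$.
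\end{proof}

\section{Scope of the Bounds}

The exponent $1/4$ is exact for rank-1 instances of the type built here, that is, for instances given by a dictionary with $r=1$. To see this, we try a short list of directions, as is done for $2\to4$ norms in \cite{HT}. Let $\bs\phi_e^\top$ be the rows selected by an optimal labeling, and put $\ma C=\EE_e\bs\phi_e\bs\phi_e^\top$, which we may assume is nonzero. Then $\val=\|\ma C\|_2$ and $S(\ma v)\ge\ma v^\top\ma C\ma v$. Some coordinate vector has score at least $\Tr(\ma C)/M$. Since $\EE_e\bs\phi_e^\top\ma C\bs\phi_e=\Tr(\ma C^2)$, some normalized row has score at least $\Tr(\ma C^2)/\Tr(\ma C)\ge\val^2/\Tr(\ma C)$. The larger of these two scores is at least $\val/\sqrt M$. By Lemma \ref{l:embed}(c), trying all coordinate vectors and all normalized dictionary rows attains the factor $M^{1/4}$.

For unrestricted data and $\alpha<4/5$, this paper only places the best exponent of $M/d$ between $1/4$ and $1/2$. All of our lower bounds are measured in the smaller dimension $M$ and use matrices with $D$ much larger than $M$. They do not determine the best factor for square matrices, and they do not give a factor that is polynomial in the total input size.

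\begin{thebibliography}{99}
\bibitem{TUCKER} L. R. Tucker, ``Some mathematical notes on three-mode factor analysis,'' \emph{Psychometrika}, vol. 31, 1966.
\bibitem{PANG} Y. Pang, X. Li, and Y. Yuan, ``Robust tensor analysis with L1-norm,'' \emph{IEEE Trans. Circuits Syst. Video Technol.}, vol. 20, 2010.
\bibitem{MCP} P. P. Markopoulos, D. G. Chachlakis, and E. E. Papalexakis, ``The exact solution to rank-1 L1-norm TUCKER2 decomposition,'' \emph{IEEE Signal Process. Lett.}, vol. 25, 2018; arXiv:1710.11306.
\bibitem{CPM} D. G. Chachlakis, A. Prater-Bennette, and P. P. Markopoulos, ``L1-norm Tucker tensor decomposition,'' \emph{IEEE Access}, vol. 7, 2019.
\bibitem{MT} M. McCoy and J. A. Tropp, ``Two proposals for robust PCA using semidefinite programming,'' \emph{Electron. J. Stat.}, vol. 5, 2011.
\bibitem{NRV} A. Naor, O. Regev, and T. Vidick, ``Efficient rounding for the noncommutative Grothendieck inequality,'' \emph{Theory Comput.}, vol. 10, 2014.
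\bibitem{BRS} J. Bri\"et, O. Regev, and R. Saket, ``Tight hardness of the non-commutative Grothendieck problem,'' \emph{Theory Comput.}, vol. 13, 2017.
\bibitem{KN} S. Khot and A. Naor, ``Linear equations modulo 2 and the $L_1$ diameter of convex bodies,'' \emph{SIAM J. Comput.}, vol. 38, 2008.
\bibitem{HLZ} S. He, Z. Li, and S. Zhang, ``Approximation algorithms for homogeneous polynomial optimization with quadratic constraints,'' \emph{Math. Program.}, vol. 125, 2010.
\bibitem{HS} K. Hou and A. M.-C. So, ``Hardness and approximation results for $L_p$-ball constrained homogeneous polynomial optimization problems,'' arXiv:1210.8284, 2012.
\bibitem{HM} A. W. Harrow and A. Montanaro, ``Testing product states, quantum Merlin-Arthur games and tensor optimization,'' \emph{J. ACM}, vol. 60, 2013.
\bibitem{BBH} B. Barak, F. G. S. L. Brand\~ao, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou, ``Hypercontractivity, sum-of-squares proofs, and their applications,'' in \emph{Proc. STOC}, 2012.
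\bibitem{HT} S. B. Hopkins and S. Tiegel, ``Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications,'' arXiv:2605.25303, 2026.
\bibitem{WEM} A. S. Wein, A. El Alaoui, and C. Moore, ``The Kikuchi hierarchy and tensor PCA,'' in \emph{Proc. FOCS}, 2019.
\bibitem{THZ} R. Tang, Y. Han, and A. R. Zhang, ``From reverse detection--estimation gaps to computational lower bounds for norm approximation,'' arXiv:2604.00966, 2026.
\bibitem{DM} I. Dinur and P. Manurangsi, ``ETH-hardness of approximating 2-CSPs and directed Steiner network,'' in \emph{Proc. ITCS}, 2018.
\bibitem{GLRSW} V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu, ``Almost optimal time lower bound for approximating parameterized CSP assuming ETH,'' in \emph{Proc. STOC}, 2025.
\bibitem{MZ} D. Minzer and K. Zheng, ``Approaching the soundness barrier: A near optimal analysis of the cube versus cube test,'' in \emph{Proc. SODA}, 2023; arXiv:2211.09341.
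\bibitem{RS} R. Raz and S. Safra, ``A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP,'' in \emph{Proc. STOC}, 1997.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{RAZ} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol. 27, 1998.
\bibitem{FEIGE} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{NIE} F. Nie, H. Huang, C. Ding, D. Luo, and H. Wang, ``Robust principal component analysis with non-greedy $\ell_1$-norm maximization,'' in \emph{Proc. IJCAI}, 2011.
\bibitem{GORDON} Y. Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol. 50, 1985.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.
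\bibitem{GJS} M. R. Garey, D. S. Johnson, and L. Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol. 1, 1976.
\bibitem{AFKK} N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski, ``Random sampling and approximation of MAX-CSPs,'' \emph{J. Comput. Syst. Sci.}, vol. 67, 2003.
\end{thebibliography}

\end{document}
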